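\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithm,algpseudocode}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\co}{co}
\newtheorem{ass}{Assumption}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}

\title{Offset-Free Constrained Iterative Learning Control with Near-Minimal Constraint Tightening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative learning control (ILC) improves the execution of a repeated task using data from earlier trials. For constrained linear processes with polytopic uncertainty and arbitrary disturbances in a known compact convex set $\mc D$, the existing robustness guarantee needs an accurate model, leaves an offset even without noise, and tightens the constraints against the whole prior uncertainty. This paper proposes a policy that, given a compact input set and a robustly feasible input, satisfies the constraints in every trial and has no offset after finitely many probing trials. For any $\lambda>1$ it also attains, up to a term quadratic in the noise, the optimal cost of the true process under constraints tightened only by $\mc D+\lambda(\mc D-\mc D)$. This holds if $\mc D$ and the initial safe set have interior points and some initially safe input has that margin. The threshold $\lambda=1$ is sharp. The number of trials used to certify the enlarged feasible set is worst-case optimal up to an absolute constant for large $\lambda$ and, given one more unit of margin, up to a dimension-dependent factor as $\lambda\downarrow1$.
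\end{abstract}

\begin{IEEEkeywords}
Iterative learning control, Robust control, Set-membership identification, Safe learning
\end{IEEEkeywords}

\section{Introduction}
Iterative learning control (ILC) adjusts the feedforward input of a repeated task from one trial to the next, so that measurements make up for an imperfect model \cite{bristow}. Posing the update as an optimization problem allows constraints to be included \cite{mishra,chu}. The difficulty is to respect them while the process is still uncertain and the measurements are noisy.

Liao-McPherson, Balta, Rupenyan and Lygeros \cite{source} address this with a forward-backward splitting policy built on a fixed model. Their main result \cite[Theorem 2]{source} gives constraint satisfaction in every trial and an estimate of the form
\begin{equation}\label{eq:old}
\|u_k-u^*\|\le \eta^k\|u_0-\bar u\|+\gamma_0\sup_i\|d_i\|+\delta ,
\end{equation}
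where $d_i$ is the disturbance, $\bar u$ is the fixed point of the policy, and $\eta<1$. Model uncertainty limits this result in three ways. It must be small enough for a strong monotonicity condition to hold. It creates the offset $\delta$. Finally, the target $u^*$ is optimal only among inputs that are safe for every process in the prior uncertainty set. Reducing this conservatism by model learning is left open in \cite{source}.

Subsequent work studies the regret of such iterations, including the effect of an improving model \cite{balta}. Set-membership identification \cite{milanese} is combined with iterative predictive control in \cite{zuliani,petrenz}. The scheme of \cite{zuliani} reaches the performance available with a perfect model, assuming random noise that has positive probability on every open subset of its bounding set. The scheme of \cite{petrenz} allows arbitrary bounded noise and gives a robust bound on the average cost. Outside ILC, a linear system is safely recovered from exact measurements in \cite{ahmadi}, and safe sets are enlarged under stochastic noise in \cite{sui,usmanova,prajapat}. To our knowledge, it has not been determined how much tightening is unavoidable under arbitrary bounded noise, or how many trials are needed to approach that limit.

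In this paper we answer both questions in the setting of \cite{source}. Let $\mc D$ be the disturbance set and let $q$ be the smaller of the number of uncertain parameters and the input dimension plus one. We make three contributions.
\begin{enumerate}[i)]
\item We remove the monotonicity condition and the offset from \eqref{eq:old}, and bound the excess cost quadratically in the noise (Theorem~\ref{thm:iss}).
\item For any $\lambda>1$, we replace the target by the optimum of the true process under the tightening $\mc D+\lambda(\mc D-\mc D)$, provided some initially safe input has this margin and the sets are non-degenerate (Theorem~\ref{thm:main}). This tightening depends on neither the prior uncertainty nor the dimension. No policy can guarantee the same with $\lambda<1$ (Theorem~\ref{thm:limit}).
\item We bound the number of trials from both sides (Theorems~\ref{thm:count} and~\ref{thm:lower}). For fixed $q\ge3$ and one extra unit of margin, certifying the enlarged set takes of the order of $(\lambda-1)^{-(q-1)/2}+\ln\kappa$ trials as $\lambda\downarrow1$. Here $\kappa$ is the size of the input set relative to the initial safe set. For $\lambda\ge36q$ the order is $q(1+\ln\kappa/\ln\lambda)$.
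\end{enumerate}
Unlike the policy of \cite{source}, ours stores data and begins with probing trials, which are safe but may track poorly. Section~\ref{sec:ex} shows that some loss in the transient is unavoidable. We give an efficient implementation only for polyhedral data and $\lambda\ge6q$.

Several ideas are borrowed. Alternating between safe experiments and enlarging the safe set is the principle of \cite{sui,ahmadi}, and our experiments come from the geometric results of \cite{ak,barvinok,nnr}. Without constraints, it is classical that worst-case identification is limited to twice the noise bound \cite{tse} and can need exponentially long experiments \cite{dahleh}. A trade-off between sample size and $\sqrt q$ amplification of bounded errors appears in \cite{du,lattimore}.

\textit{Notation:} For $P\succeq0$ we write $\la x,y\ra_P=x^TPy$ and $\|x\|_P^2=\la x,x\ra_P$. Sums and differences of sets are taken elementwise, so $\mc D-\mc D=\{d-d'\mid d,d'\in\mc D\}$. The convex hull is $\co$, and $z(u)=[u^T~1]^T$. The letter $c$ denotes absolute constants whose value may change.

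\section{Problem Setting}
In trial $k\ge0$ we apply $u_k\in\reals^n$ and measure
\begin{equation}\label{eq:plant}
y_k=Gu_k+w+d_k=\theta z(u_k)+d_k\in\reals^m ,
\end{equation}
where $\theta=[G~w]$ is fixed and unknown. We require $u_k\in\mc U$ and $y_k\in\mc Y$, where $\mc U$ and $\mc Y$ are closed and convex.

\begin{ass}\label{ass:1}
The parameter $\theta$ lies in a known polytope $\Theta=\co\{\theta_1,\dots,\theta_N\}$, and every $d_k$ lies in a known non-empty compact convex set $\mc D$.
\end{ass}

Given a reference $r$ and weights $Q,R\succeq0$, the cost is
\begin{equation}\label{eq:cost}
\phi(u)=\tfrac12\|\theta z(u)-r\|_Q^2+\tfrac12\|u\|_R^2 ,
\end{equation}
with Hessian $H=G^TQG+R$. A \emph{policy} chooses $u_k$ as a deterministic function of the known problem data and the earlier trials. It is \emph{safe} if the constraints hold for all $k$, all $\theta\in\Theta$ and all disturbances in $\mc D$.

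For $\Theta'\subseteq\Theta$ define the closed convex set
\[
\mc X(\Theta')=\{u\in\mc U\mid \theta'z(u)+\mc D\subseteq\mc Y~~\forall\theta'\in\Theta'\}.
\]
The tightened set of \cite{source} is $\mc X=\mc X(\Theta)$, and the target in \eqref{eq:old} is $u^*=\argmin_{\mc X}\phi$.

\begin{ass}\label{ass:2}
(i) $H\succ0$; (ii) $\mc X\neq\emptyset$; (iii) $\mc U$ is compact and $\mc U-\mc U\subseteq\kappa(\mc X-\mc X)$ for a known $\kappa\ge1$.
\end{ass}

\begin{rmk}
Conditions (i) and (ii) are also imposed in \cite{source}. For compact $\mc U$, a finite $\kappa$ exists if $\mc X$ has interior points, and always exists after intersecting $\mc U$ with the affine hull of $\mc X$. Compactness can be arranged under the hypotheses of \cite{source}. These provide a model $M$ with $W=M^TQM+R\succ0$ and a known $\mu>0$ such that
\[
\mu\|x\|_W^2\le x^T(M^TQG+R)x\le\|x\|_W\|x\|_H ,
\]
where the second step is Cauchy--Schwarz. For any $u\in\mc X$ we get $\mu^2\|u-u^*\|_W^2\le\|u-u^*\|_H^2\le2\phi(u)$, and $\phi(u)$ is bounded by its values at the vertices of $\Theta$. So $\mc U$ may be intersected with a known ball around $u$. Hence every problem covered by \cite{source} can be made to satisfy Assumption~\ref{ass:2} without changing $u^*$.
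\end{rmk}

We now define a better target. Fix any norm $|\cdot|$ on $\reals^m$, let $\varepsilon$ be the diameter of $\mc D$ in that norm, and put
\[
\mc K=\{y\mid |y|\le\varepsilon\}\supseteq\mc D-\mc D .
\]
If $\mc D$ has interior points, the norm can be chosen so that $\mc K=\mc D-\mc D$. For $\lambda\ge0$ let
\begin{equation}\label{eq:Z}
\mc Z_\lambda=\{u\in\mc U\mid\theta z(u)+\mc D+\lambda\mc K\subseteq\mc Y\},
\end{equation}
and let $\phi_\lambda=\min_{\mc Z_\lambda}\phi$. These objects depend on the true process and not on $\Theta$. A controller that knew $\theta$ could use exactly the inputs in $\mc Z_0\supseteq\mc X$. The sets decrease with $\lambda$, and convexity of $\mc U$ and $\mc Y$ gives
\begin{equation}\label{eq:conv}
(1-t)\mc Z_a+t\mc Z_b\subseteq\mc Z_{(1-t)a+tb},\qquad t\in[0,1].
\end{equation}
Thus $\phi_\lambda$ is non-decreasing and convex in $\lambda$. Our goal is a safe policy that attains $\phi_\lambda$ with $\lambda$ as small as possible.

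\section{Set-Membership Based ILC Policy Design}
The parameters consistent with the first $k$ trials are
\[
\Theta_k=\{\theta'\in\Theta\mid y_i-\theta'z(u_i)\in\mc D~~\forall i<k\}.
\]
We call the inputs in $\mc X(\Theta_k)$ \emph{certified} at trial $k$. The policy works in rounds. Each round applies a few certified inputs that control the prediction error on the whole certified set.

Let $\mc V=\mathrm{span}(\Theta-\Theta)$. A non-empty finite subset $\mc S$ of a compact set $\mc C\subseteq\mc U$ is \emph{$\nu$-norming} for $\mc C$ if
\begin{equation}\label{eq:norming}
\max_{u\in\mc C}|\Delta z(u)|\le\nu\max_{u\in\mc S}|\Delta z(u)|\qquad\forall\Delta\in\mc V .
\end{equation}
This condition involves only known data. Such sets exist for every $\nu>1$ by Lemma~\ref{lmm:norming} below.

A \emph{schedule} consists of numbers $\nu_j\ge1$ and $h_j>0$ for $0\le j<J$. It generates $t_0=0$ and
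\begin{equation}\label{eq:t}
t_{j+1}=\min\{1,\;t_j+h_j\max(t_j,1/\kappa)\}.
\end{equation}
Given a target level $\lambda>1$ and an extra margin $\sigma\ge0$, the schedule is \emph{admissible} if $t_J=1$ and
\begin{equation}\label{eq:adm}
(1+2h_j)\nu_j\le\lambda+\sigma(1-t_{j+1}),\qquad 0\le j<J .
\end{equation}
We set $\nu_J=\nu_{J-1}$, so that $\nu_J\le\lambda$. Theorem~\ref{thm:count} gives explicit schedules. Algorithm~\ref{alg} states the policy.

\begin{algorithm}[H]
\caption{ILC with safe norming experiments}\label{alg}
\begin{algorithmic}[1]
\Require an admissible schedule
\For{$j=0,\dots,J$}
\State Let $\mc X_j$ be the currently certified set.
\State Choose a $\nu_j$-norming set $\mc S_j$ for $\mc X_j$.
\State Run one trial with each input in $\mc S_j$.
\EndFor
\State Let $T$ be the number of trials so far and compute
\Statex \qquad $\hat\theta\in\argmin_{\theta'\in\Theta}\max_{k<T}|y_k-\theta'z(u_k)|$.
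\State Let $\hat\phi$ be \eqref{eq:cost} with $\hat\theta$ in place of $\theta$.
\State Choose $\mc C=\mc X_J$ or $\mc C=\mc X$, and $\hat u\in\argmin_{\mc C}\hat\phi$.
\State Apply $u_k=\hat u$ for all $k\ge T$.
\end{algorithmic}
\end{algorithm}

The intended choice is $\mc C=\mc X_J$. The choice $\mc C=\mc X$ is included for direct comparison with \eqref{eq:old}.

\section{Analysis}
We first establish constraint satisfaction and stability without offset. We then show that the certified set grows to contain $\mc Z_\lambda$, and finally count the trials.

\begin{lmm}\label{lmm:safe}
Given Assumption~\ref{ass:1}, a policy is safe if and only if $u_k\in\mc X(\Theta_k)$ for all $k$ along every closed-loop trajectory.
\end{lmm}
\begin{proof}
Sufficiency holds because $\theta\in\Theta_k$. Conversely, let $u_k\in\mc U\setminus\mc X(\Theta_k)$. Then $\theta'z(u_k)+d\notin\mc Y$ for some $\theta'\in\Theta_k$ and $d\in\mc D$. The process $\theta'$ reproduces the first $k$ measurements with disturbances in $\mc D$. It therefore receives the same input $u_k$, and $d_k=d$ violates the constraint.
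\end{proof}

Since the sets $\Theta_k$ decrease and contain $\theta$, we have
\[
\mc X=\mc X_0\subseteq\mc X_1\subseteq\dots\subseteq\mc X_J\subseteq\mc Z_0 .
\]

The next lemma converts prediction error into excess cost. Let $\rho=\sqrt{2\phi(u^*)}$. Let $\omega>0$ be the width of $\mc X$, that is, the largest number such that $\mc X-\mc X$ contains every $x\in\mathrm{span}(\mc X-\mc X)$ with $\|x\|_H\le\omega$. If $\mc X$ is a single point, set $\omega=\infty$. Write $u_{\mc C}=\argmin_{\mc C}\phi$.

\begin{lmm}\label{lmm:pert}
Let Assumptions~\ref{ass:1}--\ref{ass:2} hold, and suppose that $\|(\hat\theta-\theta)z(u)\|_Q\le s$ for all $u\in\mc C$. Then
\[
\tfrac12\|\hat u-u_{\mc C}\|_H^2\le\phi(\hat u)-\phi(u_{\mc C})\le2s^2(2+\rho/\omega)^2 .
\]
\end{lmm}
\begin{proof}
The first inequality follows from the optimality condition for $u_{\mc C}$. For the second, put $x=\hat u-u_{\mc C}$, $p=\theta z(u_{\mc C})-r$, $a=(\hat\theta-\theta)z(\hat u)$ and $b=(\hat\theta-\theta)z(u_{\mc C})$. The optimality condition for $\hat u$ gives
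\[
\hat\phi(\hat u)-\hat\phi(u_{\mc C})\le-\tfrac12\|Gx+a-b\|_Q^2-\tfrac12\|x\|_R^2 .
\]
Moreover,
\begin{align*}
\hat\phi(u_{\mc C})-\phi(u_{\mc C})&=\la p,b\ra_Q+\tfrac12\|b\|_Q^2,\\
\phi(\hat u)-\hat\phi(\hat u)&=-\la p+Gx,a\ra_Q-\tfrac12\|a\|_Q^2 .
\end{align*}
Adding the three relations yields
\begin{multline*}
\phi(\hat u)-\phi(u_{\mc C})\le-\tfrac12\|x\|_H^2-\la Gx,2a-b\ra_Q\\
-\la p,a-b\ra_Q+\la a,b-a\ra_Q .
\end{multline*}
The second term on the right is at most $3s\|x\|_H$. The last is at most $\|b\|_Q^2/4\le s^2/4$. For the third, $\mc X\subseteq\mc C$ gives $\|p\|_Q\le\rho$. If $x\ne0$, Assumption~\ref{ass:2}(iii) shows that $\omega x/\|x\|_H$ is a difference of two points of $\mc X$. Hence $\|a-b\|_Q\le2s\|x\|_H/\omega$, which also holds for $x=0$. Maximizing over $\|x\|_H$, we obtain
\[
\phi(\hat u)-\phi(u_{\mc C})\le\tfrac{s^2}2\big(3+\tfrac{2\rho}\omega\big)^2+\tfrac{s^2}4\le\tfrac{s^2}2\big(4+\tfrac{2\rho}\omega\big)^2 .\qedhere
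\]
\end{proof}

Define $c_Q=\max_{|y|\le1}\|y\|_Q$ and
\begin{equation}\label{eq:gamma}
\bar d=\max_{k<T}|d_k|,\qquad\gamma=4\nu_Jc_Q(2+\rho/\omega).
\end{equation}
Note that $\bar d$ measures the disturbances that actually occur.

\begin{thm}\label{thm:iss}
Let Assumptions~\ref{ass:1}--\ref{ass:2} hold. Then Algorithm~\ref{alg} gives $u_k\in\mc U$ and $y_k\in\mc Y$ for all $k\ge0$. For all $k\ge T$,
\begin{equation}\label{eq:iss}
\|u_k-u_{\mc C}\|_H\le\gamma\bar d,\qquad\phi(u_k)-\phi(u_{\mc C})\le\tfrac12\gamma^2\bar d^{\,2}.
\end{equation}
In particular, if $\mc C=\mc X$, then for all $\eta\in(0,1)$ and $k\ge0$,
\begin{equation}\label{eq:new}
\|u_k-u^*\|_H\le\eta^{k-T}\max_{u\in\mc U}\|u-u^*\|_H+\gamma\sup_i|d_i| .
\end{equation}
\end{thm}
\begin{proof}
Only certified inputs are applied, so Lemma~\ref{lmm:safe} gives constraint satisfaction. The true parameter has value $\bar d$ in the problem defining $\hat\theta$. Hence $|(\hat\theta-\theta)z(u_k)|\le2\bar d$ for $k<T$. Since $\hat\theta-\theta\in\mc V$ and $\mc S_J$ is $\nu_J$-norming for $\mc X_J\supseteq\mc C$, Lemma~\ref{lmm:pert} applies with $s=2\nu_Jc_Q\bar d$. This proves \eqref{eq:iss}. For $k<T$ the first term of \eqref{eq:new} already bounds the error.
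\end{proof}

We turn to the growth of the certified set. The next lemma shows that a round of experiments certifies a neighbourhood of $\mc X_j$ proportional to $\mc X_j$ itself, wherever the true process has enough margin. This holds however small $\mc X_j$ is compared with the noise.

\begin{lmm}\label{lmm:grow}
Let Assumptions~\ref{ass:1}--\ref{ass:2} hold. For $j<J$ and $h\ge0$,
\[
\big(\mc X_j+h(\mc X_j-\mc X_j)\big)\cap\mc Z_{(1+2h)\nu_j}\subseteq\mc X_{j+1}.
\]
\end{lmm}
\begin{proof}
Let $\theta'$ be consistent with the data at the end of round $j$, and put $\Delta=\theta'-\theta$. For $v\in\mc S_j$ we have $\Delta z(v)\in\mc D-\mc D$, so $|\Delta z(v)|\le\varepsilon$. By \eqref{eq:norming}, $|\Delta z(v)|\le\nu_j\varepsilon$ on $\mc X_j$. Let $u=v_1+h(v_2-v_3)$ with $v_1,v_2,v_3\in\mc X_j$. Since $z$ is affine, $\Delta z(u)\in(1+2h)\nu_j\mc K$. If also $u\in\mc Z_{(1+2h)\nu_j}$, then $u\in\mc U$ and
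\[
\theta'z(u)+\mc D\subseteq\theta z(u)+(1+2h)\nu_j\mc K+\mc D\subseteq\mc Y .
\]
As $\theta'$ was arbitrary, $u\in\mc X_{j+1}$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:1}--\ref{ass:2} hold, let $\lambda>1$ and $\sigma\ge0$, and suppose that
\begin{equation}\label{eq:margin}
\mc X\cap\mc Z_{\lambda+\sigma}\neq\emptyset .
\end{equation}
Then Algorithm~\ref{alg} with $\mc C=\mc X_J$ is safe, and for every disturbance sequence in $\mc D$,
\begin{subequations}
\begin{gather}
\mc X\cup\mc Z_\lambda\subseteq\mc X_J\subseteq\mc Z_0,\label{eq:incl}\\
\phi(u_k)\le\min\{\phi(u^*),\phi_\lambda\}+\tfrac12\gamma^2\bar d^{\,2}\quad\forall k\ge T.\label{eq:maincost}
\end{gather}
\end{subequations}
\end{thm}
\begin{proof}
Fix $u_s\in\mc X\cap\mc Z_{\lambda+\sigma}$ and $v\in\mc Z_\lambda$, and put $u(t)=u_s+t(v-u_s)$. By \eqref{eq:conv}, $u(t)\in\mc Z_{\lambda+\sigma(1-t)}$ for $t\in[0,1]$. We show by induction that $u(t_j)\in\mc X_j$. This is clear for $j=0$.

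Suppose it holds for some $j<J$. Then $t_j(v-u_s)\in\mc X_j-\mc X_j$. By Assumption~\ref{ass:2}(iii), also $(v-u_s)/\kappa\in\mc X_j-\mc X_j$. This set is convex and contains $0$, so \eqref{eq:t} gives
\[
u(t_{j+1})\in u(t_j)+h_j(\mc X_j-\mc X_j).
\]
By \eqref{eq:adm}, $u(t_{j+1})\in\mc Z_{(1+2h_j)\nu_j}$. Lemma~\ref{lmm:grow} now gives $u(t_{j+1})\in\mc X_{j+1}$.

Since $t_J=1$, we conclude that $v\in\mc X_J$, which proves \eqref{eq:incl}. Thus $\phi(u_{\mc C})\le\min\{\phi(u^*),\phi_\lambda\}$, and Theorem~\ref{thm:iss} gives the remaining claims.
\end{proof}

\begin{rmk}
The policy need not know the point in \eqref{eq:margin}, and Theorem~\ref{thm:iss} remains valid if \eqref{eq:margin} fails. To compare with the ideal input $u^\circ=\argmin_{\mc Z_0}\phi$, suppose that $\varepsilon>0$ and $u_s\in\mc X\cap\mc Z_{\beta/\varepsilon}$ for some $\beta\ge(\lambda+\sigma)\varepsilon$. That is, $u_s$ has output margin $\beta$. Convexity of $\phi_\lambda$ gives, for $k\ge T$,
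\[
\tfrac12\|u_k-u^\circ\|_H^2\le\phi(u_k)-\phi_0\le\tfrac{\lambda\varepsilon}{\beta}\big(\phi(u_s)-\phi_0\big)+\tfrac12\gamma^2\bar d^{\,2}.
\]
If $\mc D=\{0\}$, then \eqref{eq:margin} holds automatically and $u_k=u^\circ$ for all $k\ge T$.
\end{rmk}

It remains to bound $T$. Fix an integer $q\ge2$ with $q\ge\min\{\dim\mc V,n+1\}$. Since $\dim\mc V\le N-1$, it need not grow with the length of a trial.

\begin{lmm}\label{lmm:norming}
Every non-empty compact $\mc C\subseteq\mc U$ has a $\nu$-norming set of size at most
(a) $q$, if $\nu=2q$;
(b) $4q$, if $\nu=3\sqrt q$;
(c) $c^q(\nu-1)^{-(q-1)/2}$, if $1<\nu<2$.
\end{lmm}
\begin{proof}
We first claim that any non-empty compact $F\subset\reals^q$ has a subset $F'$ of the stated size with $\max_F|\ell|\le\nu\max_{F'}|\ell|$ for all linear functions $\ell$. The case $F=\{0\}$ is trivial. By \cite{ak}, $F$ contains at most $q$ points whose linear combinations with coefficients in $[-2,2]$ cover $F$. This gives (a). Case (b) is \cite[Lemma 3.1]{barvinok}.

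For (c) we use the theorem of \cite{nnr}. If $P\subset\reals^l$ is a convex body with centroid $0$ and $\zeta\in(0,\frac12)$, then some polytope $P'$ with at most $c^l\zeta^{-(l-1)/2}$ vertices satisfies $(1-\zeta)P\subseteq P'\subseteq P$. Apply this to $P=\co(F\cup-F)$ in its span, with $\zeta=1-1/\nu\ge(\nu-1)/2$. By Carath\'eodory's theorem, each vertex of $P'$ is a convex combination of at most $q+1$ points of $F\cup-F$. Collecting these points, up to sign, gives $F'$.

Now write $|y|=\max_{a\in\mc A}|a^Ty|$ with $\mc A$ compact. If $n+1\le q$, apply the claim to $F=z(\mc C)$ and the functions $z\mapsto a^T\Delta z$. Otherwise $\dim\mc V\le q$, and we apply it to
\[
F=\{\Delta\mapsto a^T\Delta z(u)\mid a\in\mc A,\ u\in\mc C\}\subset\mc V^*
\]
and the evaluations at $\Delta\in\mc V$. In both cases, choosing one input $u$ for each element of $F'$ yields \eqref{eq:norming}.
\end{proof}

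\begin{thm}\label{thm:count}
Let Assumptions~\ref{ass:1}--\ref{ass:2} hold. An admissible schedule with all $\nu_j>1$ exists for every $\lambda>1$ and $\sigma\ge0$. The schedule and the norming sets can be chosen as follows.
\begin{enumerate}[(a)]
\item If $\lambda\ge6q$, then $T\le q(3+\log_2\kappa)$.
\item If $\lambda\ge9\sqrt q$, then $T\le4q(3+\log_2\kappa)$. If $\lambda\ge36q$, then $T\le4q(3+2\ln\kappa/\ln\lambda)$.
\item If $\lambda=1+\tau$ with $\tau,\sigma\in(0,1]$, then
\[
T\le\frac{c^q}{\sigma}\Big(\tau^{-\frac{q-1}2}+\sigma^{-\frac{q-1}2}(1+\ln\kappa)\Big).
\]
\end{enumerate}
\end{thm}
\begin{proof}
We always let $J$ be the first index with $t_J=1$. While $h_j\ge h>0$, the sequence \eqref{eq:t} grows by at least $h/\kappa$ and by at least a factor $1+h$ per step, until it reaches $1$. This takes at most
\begin{equation}\label{eq:rounds}
\lceil1/h\rceil+\lceil\ln\kappa/\ln(1+h)\rceil
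\end{equation}
steps. Hence, for $1<\nu<\lambda$, the constant schedule $\nu_j=\nu$, $h_j=h=(\lambda-\nu)/(2\nu)$ is admissible. If $\lambda\ge3\nu$, then $h\ge1$ and there are $J+1\le3+\ln\kappa/\ln(1+h)$ rounds. Parts (a) and (b) follow from Lemma~\ref{lmm:norming} with $\nu=2q$ and $\nu=3\sqrt q$. For the second bound in (b), note that $1+h\ge\lambda/(6\sqrt q)\ge\sqrt\lambda$.

For (c) we use accurate experiments only near the end. Put
\[
\tau_j=\tau+\sigma(1-t_j),\qquad\nu_j=1+\tau_j/4,\qquad h_j=\tau_j/8 .
\]
Then $\tau\le\tau_j\le2$, so $J$ is finite by \eqref{eq:rounds}. Also $\tau_{j+1}\ge\tau_j-\sigma h_j\ge\frac78\tau_j$, and therefore
\[
(1+2h_j)\nu_j=(1+\tau_j/4)^2\le1+\tfrac58\tau_j\le1+\tau_{j+1},
\]
which is \eqref{eq:adm}. By Lemma~\ref{lmm:norming}(c), round $j<J$ takes at most $c^q\tau_j^{-(q-1)/2}$ trials. Round $J$ obeys the same bound as round $J-1$.

Rounds with $t_j\le\frac12$ have $\tau_j\ge\sigma/2$ and $h_j\ge\sigma/16$. By \eqref{eq:rounds} there are at most $c(1+\ln\kappa)/\sigma$ of them, which accounts for the second term in (c). If $t_j>\frac12$ and $j+1<J$, then $t_{j+1}-t_j\ge\tau_j/16$, so $\tau_{j+1}\le(1-\sigma/16)\tau_j$. Summing backwards from $\tau_{J-1}\ge\tau$ and using $q\ge2$ gives
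\[
\sum_{j<J,\;t_j>1/2}\!\!\tau_j^{-\frac{q-1}2}\le\tau^{-\frac{q-1}2}\sum_{i\ge0}\Big(1-\frac\sigma{16}\Big)^{i/2}\le\frac{32}\sigma\,\tau^{-\frac{q-1}2}.
\]
This accounts for the first term.
\end{proof}

\begin{rmk}
Suppose $\mc U$, $\mc Y$, $\mc D$ and the unit ball of $|\cdot|$ are polyhedra given by inequalities. For each facet of $\mc Y$, the worst case over $\Theta_k$ is a linear program in the $N$ vertex weights. Dualizing it, as in \cite{ahmadi}, describes $\mc X_j$ by a linear system of polynomial size. Taking $\mc A$ to be the facet normals of the unit ball, a linear function is maximized over the set $F$ in Lemma~\ref{lmm:norming} by one linear program per facet. The construction in \cite{ak} needs a number of such maximizations that is polynomial in $q$. Schedule (a) thus requires polynomially many linear programs and one convex quadratic program.
\end{rmk}

\section{Lower Bounds}
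This section shows that the tightening and the trial counts cannot be substantially improved by any safe policy. We start with the tightening. The obstruction is that a constant disturbance cannot be told apart from an error in $w$.

\begin{thm}\label{thm:limit}
Let Assumptions~\ref{ass:1}--\ref{ass:2} hold with $\mc K=\mc D-\mc D$, and suppose that $[G~~w+v]\in\Theta$ for all $v\in\mc K$.
\begin{enumerate}[(a)]
\item For each $u\notin\mc Z_1$ there is a constant disturbance under which $u$ is never certified, whatever the policy.
\item Suppose also that $\mc Y=\prod_i[y_i^-,y_i^+]$, with infinite endpoints allowed, that $\mc D=\prod_i[-b_i,b_i]$ with $b_i>0$, and that $\mc X\cap\mc Z_\Lambda\ne\emptyset$ for some $\Lambda>1$. Then there is a constant disturbance under which every safe policy has $\phi(u_k)\ge\phi_1$ for all $k$. Moreover,
\[
\Phi=\inf_{\text{safe policies}}\ \sup_{(d_k)}\ \limsup_{k\to\infty}\phi(u_k)
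\]
satisfies $\phi_1\le\Phi\le\phi_1+2c_Q^2(2+\rho/\omega)^2\varepsilon^2$.
\end{enumerate}
\end{thm}
\begin{proof}
If $d_k\equiv d$, then $[G~~w+d-d']\in\Theta_k$ for all $d'\in\mc D$ and all $k$. Every certified input therefore satisfies
\begin{equation}\label{eq:const}
u\in\mc U,\qquad\theta z(u)+d-\mc D+\mc D\subseteq\mc Y .
\end{equation}
An input satisfies \eqref{eq:const} for every $d\in\mc D$ exactly when it lies in $\mc Z_1$. This proves (a).

In case (b), $\mc Z_1$ consists of the $u\in\mc U$ with
\begin{equation}\label{eq:box}
y_i^-+3b_i\le(\theta z(u))_i\le y_i^+-3b_i\qquad\forall i ,
\end{equation}
whereas the inclusion in \eqref{eq:const} reads
\[
y_i^-+2b_i-d^{(i)}\le(\theta z(u))_i\le y_i^+-2b_i-d^{(i)}\qquad\forall i,
\]
with $d^{(i)}$ the components of $d$. Since $\mc Z_\Lambda\neq\emptyset$, the two bounds in \eqref{eq:box} are distinct. So at most one of them is active at the minimizer of $\phi$ over $\mc Z_1$. Set $d^{(i)}=b_i$ if the upper bound is active, and $d^{(i)}=-b_i$ otherwise. By Lemma~\ref{lmm:safe}, every input of a safe policy then lies in $\mc U$ and satisfies all the active inequalities of \eqref{eq:box}. Deleting inactive inequalities does not change the value of a convex program, so $\phi(u_k)\ge\phi_1$.

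For the upper bound, apply Theorem~\ref{thm:main} with $\sigma=0$ and let $\lambda\downarrow1$. Then $\nu_J\to1$. Also $\phi_\lambda\to\phi_1$, because $\phi_\lambda$ is convex, non-decreasing and finite on $[1,\Lambda]$. Finally $\bar d\le\varepsilon/2$, since $\mc K=2\mc D$.
\end{proof}

For every process covered by part (b), the best achievable cost is thus determined to first order in the noise. It corresponds to backing off each constraint by exactly three times the noise bound.

Next we bound the number of trials. We take $Q=0$, so that $\gamma=0$ and \eqref{eq:maincost} implies $\phi(u_T)\le\phi_\lambda$.

\begin{thm}\label{thm:lower}
Fix $q\ge3$, $\lambda>1$, $\kappa\ge4$ and $T$. Consider the problems with $\dim\mc V=q$, $Q=0$ and $\mc K=\mc D-\mc D$ in which Assumptions~\ref{ass:1}--\ref{ass:2} and $\mc X\cap\mc Z_{\lambda+1}\neq\emptyset$ hold for every $\theta\in\Theta$. Suppose each of them admits a safe policy with $\phi(u_T)\le\phi_\lambda$ for all $\theta\in\Theta$ and all disturbances. Then
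\begin{subequations}
\begin{align}
T&\ge\big(1-(3\lambda-2)^{-2}\big)^{-(q-2)/2},\label{eq:low1}\\
T&\ge q\max\Big\{1,\frac{\ln(\kappa/2)}{\ln(2\lambda+2)}\Big\}.\label{eq:low2}
\end{align}
\end{subequations}
If the policies instead guarantee $\mc Z_\lambda\subseteq\mc X(\Theta_T)$, then both bounds hold, with $q-1$ in place of $q-2$ in \eqref{eq:low1}.
\end{thm}
\begin{proof}
We use problems with input $u=(x,\xi)\in\mc U=\mc B\times[-b,0]$ and scalar output
\[
y=\xi+g^Tx+w+d,\qquad\|g\|_\infty\le A,\quad w\in I .
\]
We take $\mc D=[-1,1]$, $\mc Y=(-\infty,1]$ and $\phi(u)=\frac12(\xi^2+\varrho\|x\|_2^2)$ with $\varrho>0$. An input in $\mc U$ is certified if and only if $\xi+g^Tx+w\le0$ for all consistent $(g,w)$, and
\[
\mc Z_\lambda=\{u\in\mc U\mid\xi+g^Tx+w\le-2\lambda\}.
\]
We always have $I\subseteq[0,1]$ and $b\ge2\lambda+3$, so $(0,-b)\in\mc X\cap\mc Z_{\lambda+1}$.

\emph{Proof of \eqref{eq:low1}.} Let $\mc B$ be the Euclidean unit ball of $\reals^l$, $l\ge2$. Let $A=\min\{3\lambda-2,2\lambda\}$, so that $0\le2\lambda-A<1$, and take $\varrho<1-(2\lambda-A)^2$. Choose $b\ge2(1+A\sqrt l)$. Then $\mc X\supseteq\mc B\times[-b,-b/2]$, so Assumption~\ref{ass:2} holds.

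Run the policy with $g=0$, $w=0$ and $d_k\equiv0$. For $x\in\mc B$, the unit vectors $s$ with $|s^Tx|>1/A$ have normalized measure at most
\[
\frac{\int_0^\alpha\sin^{l-2}\psi\,d\psi}{\int_0^{\pi/2}\sin^{l-2}\chi\,d\chi}\le\sin^{l-1}\alpha,\qquad\cos\alpha=1/A .
\]
The inequality follows from the substitution $\sin\psi=\sin\alpha\sin\chi$, for which $d\psi\le\sin\alpha\,d\chi$. Suppose $T<(1-A^{-2})^{-(l-1)/2}$. Then some unit vector $s$ has $|s^Tx_k|\le1/A$ for all $k<T$. So $(g,w)=(As,0)$ is consistent with the first $T$ trials.

For the cost guarantee take $l=q-1$ and $I=[0,1]$. The pair $(0,1)$ is consistent, so Lemma~\ref{lmm:safe} gives $\xi_T\le-1$ and $\phi(u_T)\ge\frac12$. For the process $(As,0)$, however, the input $(-s,A-2\lambda)$ lies in $\mc Z_\lambda$ and has cost below $\frac12$. This is a contradiction.

For the certification guarantee take $l=q$ and $I=\{0\}$. The process $g=-s$ is consistent, and its set $\mc Z_\lambda$ contains $(s,1-2\lambda)$. This input is not certified, because $g=As$ gives $1-2\lambda+A>0$. This is again a contradiction. Both versions of \eqref{eq:low1} now follow from $A\le3\lambda-2$.

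\emph{Proof of \eqref{eq:low2}.} Since $\phi$ is known, a policy that certifies $\mc Z_\lambda$ can also meet the cost guarantee, so it suffices to treat the latter. Let $\mc B$ be the $\ell_1$ unit ball of $\reals^q$, and let $I=\{1\}$, $\varrho=\frac12$, $b=2\lambda+3$ and
\[
A=(b-1)\kappa-b\ge(b-1)\kappa/2 .
\]
The set $\mc X$ contains $\frac{b-1}A\mc B\times\{-b\}$ and $\{0\}\times[-b,-1]$. Hence $\mc U-\mc U\subseteq\frac{A+b}{b-1}(\mc X-\mc X)=\kappa(\mc X-\mc X)$.

Run the policy with $g=0$ and $d_k\equiv0$. The consistent vectors $g$ at trial $k$ form the polar of
\[
P_k=\co\big(A^{-1}\mc B\cup\{\pm x_i\mid i<k\}\big).
\]
Lemma~\ref{lmm:safe} and $\xi_k\ge-b$ give $x_k\in(b-1)P_k$. Lemma~\ref{lmm:safe} also gives $\xi_T\le-1$, so $\phi(u_T)\ge\frac12$.

Let $e_i$ be the coordinate vectors. If some $g$ consistent at trial $T$ had $|g_i|\ge2\lambda+1$, its set $\mc Z_\lambda$ would contain one of $(\pm e_i,0)$, which have cost $\frac14$. So every such $g$ has $\|g\|_\infty<2\lambda+1<A$. It follows that $x_0,\dots,x_{T-1}$ span $\reals^q$, whence $T\ge q$. By polarity it also follows that $P_T\supseteq\mc B/(2\lambda+1)$.

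Let $m_k$ be the largest absolute determinant of $q$ points of $P_k$. Then $m_0=A^{-q}$ and $m_T\ge(2\lambda+1)^{-q}$. By multilinearity, $m_{k+1}$ is attained with every column in $P_k\cup\{\pm x_k\}$, and at most one column equals $\pm x_k$. Thus $m_{k+1}\le(b-1)m_k$, and
\[
(2\lambda+2)^T\ge\big(A/(2\lambda+1)\big)^q\ge(\kappa/2)^q .\qedhere
\]
\end{proof}

\begin{rmk}
For $\lambda\ge36q$, \eqref{eq:low2} matches Theorem~\ref{thm:count}(b) up to an absolute constant. For $\lambda=1+\tau\le2$ we have $1-(3\lambda-2)^{-2}\le6\tau$. So Theorem~\ref{thm:count}(c) with $\sigma=1$ is optimal for the inclusion \eqref{eq:incl} up to a factor $c^q$. For the cost bound \eqref{eq:maincost} alone, a gap remains between the exponents $(q-2)/2$ and $(q-1)/2$. Finally, \eqref{eq:low1} implies $T\ge\exp\big((q-2)/(18\lambda^2)\big)$. For fixed $\kappa$, the required number of trials is therefore superpolynomial in $q$ if $\lambda=o(\sqrt{q/\ln q})$, and linear in $q$ if $\lambda\ge9\sqrt q$.
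\end{rmk}

\section{Examples}\label{sec:ex}
We illustrate the results with three scalar processes $y=gu+w+d$ that can be treated in closed form. In each, $w$ is known and $|\cdot|$ is the absolute value.

The first has a gain of unknown sign. Let $g\in[-8,8]$ with true value $1$, and let $w=0$, $\mc U=\mc Y=[-1,1]$, $|d|\le10^{-3}$, $r=Q=1$ and $R=0$. No model satisfies the monotonicity condition of \cite{source}, and even the target $u^*$ has tracking error above $0.875$. Each $\mc X_j$ is a symmetric interval, and one endpoint is a $1$-norming set. With $\kappa=9$, $\lambda=3$, $\sigma=0$ and $\nu_j=h_j=1$, we get $J=5$. After six safe trials the policy has certified $\mc Z_3=[-0.993,0.993]$, and \eqref{eq:maincost} gives $|gu_k-r|<0.024$.

The second shows that \eqref{eq:margin} cannot be dropped. Let $g\in[-1,1]$, $w=0$, $\mc D=[-1,1]$, $\mc Y=(-\infty,2]$ and $\mc U=[0,2\lambda]$, so that $\mc X=[0,1]$. For the true value $g=-1$, the set $\mc Z_\lambda=[2\lambda-1,2\lambda]$ is non-empty. However, the disturbance $d_k=u_k$ gives $y_k\equiv0$, which excludes no value of $g$. No safe policy then leaves $\mc X$.

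The third shows what any offset-free policy must give up. Let $Q=R=1$, $r=0$, $w>0$, $\mc Y=\reals$, $\mc U=[-b,b]$, $\mc D=[-1,1]$ and $|g|\le a$, where $0<a\le\min\{1/b,b/w\}$. Then $u^*=-gw/(1+g^2)$. Every $g$ produces the data $y_k\equiv w$ under $d_k=-gu_k$, and hence receives the same inputs. This has three consequences.
\begin{enumerate}[i)]
\item For $g=0$, an exact model and $u_0=0$, the right side of \eqref{eq:old} vanishes, forcing $u_k\equiv0$. The process $g=a$ then has an offset without noise. So no offset-free policy also obeys \eqref{eq:old} at every trial.
\item If $u_k\to0$, as is required for $g=0$, then for $g=a$ the disturbance vanishes in the limit but the error does not. So $\sup_i|d_i|$ in \eqref{eq:new} cannot be replaced by $\limsup_i|d_i|$.
\item For one of $g=\pm a$ we have $\limsup_k|u_k-u^*|\ge aw/(1+a^2)$, while $|d_k|\le ab$. As $a\to0$, the ratio of these bounds and $2\rho/\omega$ both tend to $w/b$. So the term $\rho/\omega$ in \eqref{eq:gamma} is necessary.
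\end{enumerate}

\section{Conclusions}
We gave a safe ILC policy for uncertain linear processes that needs no monotonicity condition and has no offset. Under a margin condition, its constraint tightening can be brought arbitrarily close to $\mc D+(\mc D-\mc D)$, which is the least that can be guaranteed under arbitrary bounded noise. We also bounded the number of probing trials from both sides. Open problems include efficient computation of the experiments for small $\lambda$, and the exact trial count when only the cost must be guaranteed.

\begin{thebibliography}{99}
\bibitem{bristow} D. A. Bristow, M. Tharayil, and A. G. Alleyne, ``A survey of iterative learning control,'' \emph{IEEE Control Syst. Mag.}, vol. 26, no. 3, 2006.
\bibitem{mishra} S. Mishra, U. Topcu, and M. Tomizuka, ``Optimization-based constrained iterative learning control,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 19, no. 6, 2011.
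\bibitem{chu} B. Chu and D. H. Owens, ``Iterative learning control for constrained linear systems,'' \emph{Int. J. Control}, vol. 83, no. 7, 2010.
\bibitem{source} D. Liao-McPherson, E. C. Balta, A. Rupenyan, and J. Lygeros, ``On robustness in optimization-based constrained iterative learning control,'' arXiv:2203.05291, 2022.
\bibitem{balta} E. C. Balta, A. Iannelli, R. S. Smith, and J. Lygeros, ``Regret analysis of online gradient descent-based iterative learning control with model mismatch,'' arXiv:2204.04722, 2022.
\bibitem{milanese} M. Milanese, J. Norton, H. Piet-Lahanier, and \'E. Walter, Eds., \emph{Bounding Approaches to System Identification}. Plenum, 1996.
\bibitem{zuliani} R. Zuliani, E. C. Balta, A. Rupenyan, and J. Lygeros, ``Iterative learning predictive control for constrained uncertain systems,'' arXiv:2503.19446, 2025.
\bibitem{petrenz} H. Petrenz, J. K\"ohler, and F. Borrelli, ``Robust MPC for uncertain linear systems -- combining model adaptation and iterative learning,'' arXiv:2504.11261, 2025.
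\bibitem{ahmadi} A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu, ``Safely learning dynamical systems,'' arXiv:2305.12284, 2023.
\bibitem{sui} Y. Sui, A. Gotovos, J. Burdick, and A. Krause, ``Safe exploration for optimization with Gaussian processes,'' in \emph{Proc. ICML}, 2015.
\bibitem{usmanova} I. Usmanova, A. Krause, and M. Kamgarpour, ``Safe convex learning under uncertain constraints,'' arXiv:1903.04626, 2019.
\bibitem{prajapat} M. Prajapat, J. K\"ohler, M. N. Zeilinger, and A. Krause, ``Safe and near-optimal control with online dynamics learning,'' arXiv:2509.16650, 2025.
\bibitem{ak} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol. 74, no. 1, 2008.
\bibitem{barvinok} A. Barvinok, ``Thrifty approximations of convex bodies by polytopes,'' arXiv:1206.3993, 2012.
\bibitem{nnr} M. Nasz\'odi, F. Nazarov, and D. Ryabogin, ``Fine approximation of convex bodies by polytopes,'' arXiv:1705.01867, 2017.
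\bibitem{tse} D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis, ``Optimal asymptotic identification under bounded disturbances,'' \emph{IEEE Trans. Autom. Control}, vol. 38, no. 8, 1993.
\bibitem{dahleh} M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, ``The sample complexity of worst-case identification of FIR linear systems,'' \emph{Syst. Control Lett.}, vol. 20, no. 3, 1993.
\bibitem{du} S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, ``Is a good representation sufficient for sample efficient reinforcement learning?'' in \emph{Proc. ICLR}, 2020.
\bibitem{lattimore} T. Lattimore, C. Szepesv\'ari, and G. Weisz, ``Learning with good feature representations in bandits and in RL with a generative model,'' in \emph{Proc. ICML}, 2020.
\end{thebibliography}
\end{document}
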